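\documentclass[twocolumn,10pt,prl,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{strategy}{Strategy}

\newcommand{\1}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\If}{I_{\mathrm{fil}}}
\newcommand{\Qr}{Q_{\mathrm{retro}}}
\newcommand{\Rm}{R_{\min}}
\allowdisplaybreaks

\begin{document}

\title{Retrocausal Communication with a Noisy or Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ji, Lloyd, and Wilde found the rate at which qubits can be sent into the past through a noisy postselected closed timelike curve, given an unlimited noiseless memory from the receiver to the sender. They asked how this rate trades off against the use of a noisy memory. We determine the tradeoff in three regimes. First, if the curve and the memory can form an exact grandfather paradox, we give a regularized formula at every positive memory rate, which has a closed form for qubit channels. With a noiseless memory, this covers every channel of infinite retrocausal capacity. Second, for any two noisy unital qubit channels that are not entanglement breaking, the same closed form holds on an explicit nonempty interval of memory rates. There, a use of the memory is worth exactly as much as a use of a curve with the same noise. Third, for a unital qubit curve with finite capacity and error probability at most $2\%$, and a noiseless memory, we determine the whole tradeoff to within $0.03$ qubits of memory per use. We also find exactly the least memory rate at which such a curve reaches its full capacity.
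\end{abstract}

\maketitle

\textbf{\textit{Introduction}}---A postselected closed timelike curve (P-CTC) models time travel as teleportation conditioned on the outcome that needs no correction~\cite{lloyd2011,brun2012}. The same mechanism underlies final-state models of black-hole evaporation~\cite{horowitz2004,lloyd2006}. Ji, Lloyd, and Wilde~\cite{ji2025} regarded a noisy P-CTC as a quantum channel $\ch{N}_{A\to B}$ whose output precedes its input. They proved that its quantum capacity is
\begin{align}
\Qr(\ch{N})=\tfrac12\big(I_{\max}(\ch{N})+I_{\mathrm{doe}}^\infty(\ch{N})\big), \label{eq:jlw}
\end{align}
where $I_{\max}$ is the max-information and $I_{\mathrm{doe}}^\infty$ is the regularized Doeblin information~\cite{george2025}.

Equation~\eqref{eq:jlw} does not charge for the memory that runs forward in time from the receiver to the sender. Yet in the strategy of Ref.~\cite{ji2025} the message is teleported through that memory, which must hold $\Qr+\log d_B$ noiseless qubits per use of the curve. This is also why $\Qr$ can be infinite. Reference~\cite{ji2025} therefore asks which rates are possible in the resource inequality
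\begin{align}
\langle\overleftarrow{\ch{N}}\rangle+R\langle\overrightarrow{\ch{L}}\rangle\geq Q[q\leftarrow q], \label{eq:resource}
\end{align}
where the memory is a noisy channel $\ch{L}_{C\to D}$. Ordinary error correction of the memory does not settle the question. The causal loop reweights errors exponentially, and we will see that it can make use of a memory with zero quantum capacity.

In this paper, we prove a general converse for Eq.~\eqref{eq:resource} and construct strategies that meet it for broad classes of channels. For a unital qubit curve and a noiseless memory, we also prove a second converse, which accounts for the memory that the sender needs in order to suppress failed attempts.

The closest earlier work treats postselection as free. Reference~\cite{ji2024} gives capacities with a postselecting receiver and entanglement or nonsignaling assistance. Reference~\cite{regula2023} gives the rate of probabilistic entanglement distillation under all nonentangling operations; that rate diverges as the noise vanishes. Here only local operations are allowed, and all postselection must be generated by the two noisy channels themselves. We draw on local filtering~\cite{horodecki1999,filtering,wootters1998}, on the bound of the singlet fraction by the Schmidt rank~\cite{terhal2000}, and on conclusive state exclusion~\cite{pusey2012,duan2016}. Enforcing postselection by a grandfather paradox is an established idea~\cite{lloyd2011,brun2012}, as is the use of random unitaries in coding~\cite{hayden2008} and in final-state models~\cite{lloyd2006}.

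\textbf{\textit{Communication with a noisy memory}}---In the past, the receiver applies a channel $\ch{D}_{B\to\widehat{M}C}$, keeps $\widehat{M}$, and stores $C$ in the memory. In the future, the sender applies a channel $\ch{E}_{MD\to A}$ to his message $M$ and the memory output $D$, and feeds $A$ into the curve. They share no other resource. As in Ref.~\cite{ji2025}, the loop is closed by postselected teleportation, the output is renormalized, and the error is the worst-case infidelity in the presence of a reference.

Let $Q^\varepsilon(\ch{N},\ch{L})$ be the largest $\log d_M$ attainable with error at most $\varepsilon$. Logarithms are in base two. The tradeoff in Eq.~\eqref{eq:resource} is the function
\begin{align}
Q(R):=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\frac1nQ^\varepsilon\big(\ch{N}^{\otimes n},\ch{L}^{\otimes\lfloor Rn\rfloor}\big).
\end{align}
At $R=0$ it is the ordinary quantum capacity of $\ch{N}$. We consider $R>0$.

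\textbf{\textit{Main result}}---Define the \emph{filtered information} of a completely positive map by
\begin{align}
\If(\ch{N}):=\sup_{\psi_{SA}}D_{\max}\big(\ch{N}[\psi_{SA}]\,\big\|\,\1_S\otimes\ch{N}[\psi_A]\big), \label{eq:fil}
\end{align}
where $\psi_{SA}$ is pure and $D_{\max}$ is the max-relative entropy. Let $\ch{L}^T_{D\to C}$ be obtained by transposing the Kraus operators of $\ch{L}$. For all finite-dimensional channels,
\begin{align}
Q(R)\leq\lim_{n\to\infty}\frac1n\If\big(\ch{N}^{\otimes n}\otimes(\ch{L}^T)^{\otimes\lfloor Rn\rfloor}\big). \label{eq:converse}
\end{align}
If both channels map a qubit to a qubit, the right-hand side equals $\If(\ch{N})+R\,\If(\ch{L})$, with
\begin{align}
\If=\log\max\left\{1,\frac{2\lambda_1}{\lambda_1+\lambda_2+\lambda_3+\lambda_4}\right\}. \label{eq:closed}
\end{align}
Here $\lambda_1\geq\dots\geq\lambda_4$ are the numbers in Wootters's formula~\cite{wootters1998} for the concurrence of the Choi state, and $\If=0$ if they all vanish.

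\emph{(i) Perfect paradoxes.} Say that $(\ch{N},\ch{L})$ admits a perfect paradox if local channels can join finitely many uses of the two into a loop of weight zero. In that case Eq.~\eqref{eq:converse} is an equality for every $R>0$. The condition holds if $\ch{L}$ is a noiseless qubit and $\Qr(\ch{N})=\infty$. It also holds if neither channel has a nonzero vector lying in the support of all its outputs.

\emph{(ii) Unital qubit channels.} Up to unitaries, a unital qubit channel is a Pauli channel with probabilities $p_0\geq p_1\geq p_2\geq p_3$, where $p_0$ is the probability of no error. Put $\delta:=p_2+p_3$ and $\Delta:=-\frac12\log[4\delta(1-\delta)]$. Let $\ch{N}$ and $\ch{L}$ be such channels, with primes referring to $\ch{L}$, and let $p_0,p_0'\geq1/2$. Then
\begin{align}
Q(R)=\log(2p_0)+R\log(2p_0') \label{eq:linear}
\end{align}
whenever
\begin{align}
\big|\log p_0+R\log(4p_0')\big|<\min\{\Delta,R\Delta'\}. \label{eq:window}
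\end{align}
If $p_0<1$, this is a nonempty open interval around $R_0:=-\log p_0/\log(4p_0')$.

\emph{(iii) The approach to full capacity.} Let the memory be a noiseless qubit, and let $p_0\geq0.98$ and $p_3>0$, so that $\Qr=\frac12\log(p_0/p_3)$. Write $\Rm(r)$ for the infimum of the memory rates with $Q(R)\geq r$. Let $H_r$ be the largest entropy of a distribution $q$ satisfying $\sum_jq_j\log(p_0/p_j)\geq2r$. For $\log(2p_0)\leq r\leq\Qr$,
\begin{align}
0\leq\Rm(r)-(r+1-H_r)\leq-\log p_0<0.03. \label{eq:sandwich}
\end{align}
The upper bound $-\log p_0$ is attained as long as $H_r=2$. At full capacity,
\begin{align}
\Rm(\Qr)=\Qr+\log\frac{2(p_0+\dots+p_{\nu-1})}{\nu p_0}, \label{eq:endpoint}
\end{align}
where $\nu$ is the number of indices $j$ with $p_j=p_3$.

These formulas have several consequences. In Eq.~\eqref{eq:linear} the two channels enter through the same function, although they point in opposite directions of time. The memory contributes up to the entanglement-breaking threshold $p_0'=1/2$, whereas a depolarizing memory loses its quantum capacity by $p_0'=3/4$~\cite{bruss1998}. The tradeoff can also jump at $R=0$. For the depolarizing curve with $p_0=3/4$, a single classical trit of memory for the entire block raises the capacity from $0$ to exactly $\log(3/2)$. Finally, under the hypotheses of (iii), the strategy of Ref.~\cite{ji2025} uses the least possible memory precisely when $\nu=1$. For depolarizing noise, more than $1.5$ qubits per use can be saved.

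\textbf{\textit{Optimal strategy}}---To attain Eq.~\eqref{eq:linear}, the receiver maps $B^n$ to $\widehat{M}C^m$ by a block $U$ of a random unitary matrix, and the sender applies $U^\dagger$. If neither channel makes an error, the two operations interfere constructively around the loop. Every other error pattern yields amplitudes with random phases. The error-free history therefore dominates as long as $d_M\ll(2p_0)^n(2p_0')^m$.

Unless $U$ is square, one of the two operations can fail, and the failures must be suppressed. Setting aside channel uses for this purpose would cost rate. Instead, each party accepts only inputs of Hamming weight one half, which costs a logarithmic number of qubits. A party that does not accept sends the all-zero or the all-one string as a flag. The receiver repeats any flag she sees, and the sender negates it. A history with a flag is then a grandfather paradox, unless noise flips half the bits in one of the channels. Equation~\eqref{eq:window} says that such histories weigh less than the accepted one.

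At larger rates the sender needs a stronger paradox, so he must learn more about $B^n$. The receiver then forwards $B^n$ after applying, in superposition, Pauli errors that the curve is unlikely to undo. Their entropy $H_r$ is recovered as entanglement and used for the message. Restricting them to the least likely errors strengthens the paradox but lowers this entropy, which bends the tradeoff.

\textbf{\textit{Discussion}}---Once the memory is counted, retrocausal communication is limited both by the entanglement that can be filtered from the two channels and by the strength of the paradox that they can form. The first limit alone fixes the rate in cases (i) and (ii). Case (iii) describes how the second takes over.

We have not determined the tradeoff for every pair of channels. Without a perfect paradox, it remains open in general for nonunital and higher-dimensional channels, and for noisy memories outside Eq.~\eqref{eq:window}. The small gap in Eq.~\eqref{eq:sandwich} also remains between the linear regime and full capacity. The Supplemental Material contains the proofs.

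\begin{thebibliography}{99}
\bibitem{lloyd2011} S. Lloyd \emph{et al.}, Phys. Rev. Lett. \textbf{106}, 040403 (2011).
\bibitem{brun2012} T. A. Brun and M. M. Wilde, Found. Phys. \textbf{42}, 341 (2012).
\bibitem{horowitz2004} G. T. Horowitz and J. Maldacena, J. High Energy Phys. 02 (2004) 008.
\bibitem{lloyd2006} S. Lloyd, Phys. Rev. Lett. \textbf{96}, 061302 (2006); S. Lloyd and J. Preskill, J. High Energy Phys. 08 (2014) 126.
\bibitem{ji2025} K. Ji, S. Lloyd, and M. M. Wilde, Retrocausal capacity of a quantum channel, arXiv:2509.08965.
\bibitem{george2025} I. George, C. Hirche, T. Nuradha, and M. M. Wilde, Quantum Doeblin coefficients: Interpretations and applications, arXiv:2503.22823.
\bibitem{ji2024} K. Ji, B. Regula, and M. M. Wilde, Postselected communication over quantum channels, arXiv:2308.02583.
\bibitem{regula2023} B. Regula, L. Lami, and M. M. Wilde, Overcoming entropic limitations on asymptotic state transformations through probabilistic protocols, arXiv:2209.03362.
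\bibitem{horodecki1999} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. A \textbf{60}, 1888 (1999).
\bibitem{filtering} A. Kent, N. Linden, and S. Massar, Phys. Rev. Lett. \textbf{83}, 2656 (1999); F. Verstraete, J. Dehaene, and B. De Moor, Phys. Rev. A \textbf{64}, 010101(R) (2001); Phys. Rev. A \textbf{68}, 012103 (2003).
\bibitem{wootters1998} W. K. Wootters, Phys. Rev. Lett. \textbf{80}, 2245 (1998).
\bibitem{terhal2000} B. M. Terhal and P. Horodecki, Phys. Rev. A \textbf{61}, 040301(R) (2000).
\bibitem{pusey2012} M. F. Pusey, J. Barrett, and T. Rudolph, Nat. Phys. \textbf{8}, 475 (2012).
\bibitem{duan2016} R. Duan, S. Severini, and A. Winter, IEEE Trans. Inf. Theory \textbf{62}, 5260 (2016), arXiv:1502.02987.
\bibitem{hayden2008} P. Hayden, M. Horodecki, A. Winter, and J. Yard, Open Syst. Inf. Dyn. \textbf{15}, 7 (2008).
\bibitem{bruss1998} D. Bru\ss{} \emph{et al.}, Phys. Rev. A \textbf{57}, 2368 (1998).
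\bibitem{yue2018} Q. Yue and E. Chitambar, The zero-error entanglement cost is highly non-additive, arXiv:1808.10516.
\bibitem{horodecki1996} R. Horodecki and M. Horodecki, Phys. Rev. A \textbf{54}, 1838 (1996).
\bibitem{barnum2000} H. Barnum, E. Knill, and M. A. Nielsen, IEEE Trans. Inf. Theory \textbf{46}, 1317 (2000).
\bibitem{butler2008} S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, SIAM J. Discrete Math. \textbf{22}, 592 (2008).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{3}

\begin{center}
\textbf{\large Supplemental Material: Retrocausal Communication with a Noisy or Limited Memory}
\end{center}

\section{Notation}

All systems are finite dimensional. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $X^\circ$ for the traceless part of a square matrix $X$, and $P^\perp:=\1-P$ for a projector $P$. The standard maximally entangled state is $\Phi$. For linear maps, $\ch{A}\leq\ch{B}$ means that $\ch{B}-\ch{A}$ is completely positive (CP). We will repeatedly use
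\begin{align}
|\tr X|^2\leq\rk(X)\,\|X\|_2^2. \label{eq:rank}
\end{align}

For a CP map $\ch{T}$ from a system to itself, with Kraus operators $T_k$, put
\begin{align}
s(\ch{T}):=\sum_k|\tr T_k|^2,\qquad h(\ch{T}):=\sum_k\|T_k\|_2^2.
\end{align}
Both are linear in $\ch{T}$, monotone under $\leq$, and multiplicative under tensor products. The number $s(\ch{T})$ is the trace of $\ch{T}$ as a linear map on operators, so it is invariant under cyclic reordering of a composition. We call it the \emph{weight} of the loop $\ch{T}$. A replacement channel has weight $1$.

A Pauli channel is $\sum_jp_j\sigma_j(\cdot)\sigma_j$ with $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(\1,Z,X,Y)$ and $p_0\geq p_1\geq p_2\geq p_3$. Every unital qubit channel takes this form after unitaries on its input and output. Pauli strings on $n$ qubits are denoted by $E$ and multiplied modulo phases. The probability of $E$ under $n$ independent uses is $p(E)$, and $|E|$ is its number of nonidentity letters.

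\section{Filtered information}

Let $\ch{N}_{A\to B}$ be a nonzero CP map with Kraus operators $N_k$. For operators $a\colon\mathbb{C}^K\to A$ and $b\colon B\to\mathbb{C}^K$, called \emph{filters}, let $b\ch{N}a$ be the map with Kraus operators $bN_ka$. Then
\begin{align}
2^{\If(\ch{N})}=\sup_{K,a,b}\frac{s(b\ch{N}a)}{h(b\ch{N}a)}, \label{eq:ratio}
\end{align}
where the denominator is required to be nonzero. Indeed, take $\ket{\psi}=\sum_l\ket{l}\otimes a\ket{l}$ and $\ket{v}=\sum_l\ket{l}\otimes b^\dagger\ket{l}$. The numerator is $\bra{v}\ch{N}[\psi_{SA}]\ket{v}$ and the denominator is $\bra{v}\1_S\otimes\ch{N}[\psi_A]\ket{v}$, which recovers Eq.~\eqref{eq:fil}.

Equation~\eqref{eq:ratio} shows that $\If$ is superadditive, that $0\leq\If(\ch{N})\leq\log d_A$, and that $\If(\ch{N}^T)=\If(\ch{N})$. By Fekete's lemma, the limit
\begin{align}
\If^\infty(\ch{N},\ch{L};R):=\lim_{n\to\infty}\frac1n\If\big(\ch{N}^{\otimes n}\otimes(\ch{L}^T)^{\otimes\lfloor Rn\rfloor}\big)
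\end{align}
exists and equals the supremum over $n$.

For a qubit-to-qubit map with Choi operator $J$, let $\widetilde{J}:=(Y\otimes Y)\overline{J}(Y\otimes Y)$. Let $\lambda_1\geq\dots\geq\lambda_4$ be the square roots of the eigenvalues of $J\widetilde{J}$. Put $\kappa:=\max\{1,2\lambda_1/\sum_j\lambda_j\}$, with $\kappa:=1$ if all $\lambda_j$ vanish.

\begin{lemma}[Additivity]
\label{lem:additive}
For nonzero qubit-to-qubit CP maps, $\If(\bigotimes_l\ch{N}_l)=\sum_l\log\kappa(\ch{N}_l)$. Tensoring with nonzero entanglement-breaking maps of any dimension does not change the value.
\end{lemma}

The normal form in the first step below is that of Ref.~\cite{filtering}. The second step is a weighted version of the Schmidt-rank bound of Ref.~\cite{terhal2000}; see Ref.~\cite{yue2018} for related estimates on tensor powers of maximally correlated states.

\begin{proof}
\emph{Normal form.} Conjugating $J$ by $x\otimes y$, with $x,y\in\mathrm{SL}(2,\mathbb{C})$, amounts to applying invertible filters. It changes $J\widetilde{J}$ by a similarity and so preserves the $\lambda_j$. Suppose that $\lambda_1>0$, and let $J_0$ have minimal trace in the closure of the orbit of $J$. It has the same $\lambda_j$, so it is nonzero. Stationarity of the trace makes both its marginals proportional to $\1$. It is therefore Bell diagonal up to local unitaries~\cite{horodecki1996}, and its eigenvalues are the $\lambda_j$. Thus, up to unitaries, $J_0$ represents a multiple of a Pauli channel with $p_0=\lambda_1/\sum_j\lambda_j$.

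This channel has $s/h=2p_0$, so continuity gives $\If\geq\log\kappa$. Superadditivity and $\If\geq0$ now prove the lower bounds in the lemma. If $J>0$, the trace along the orbit is at least a constant times $\|x\|_2^2\|y\|_2^2$, so $J_0$ lies in the orbit itself.

\emph{A bound that tensorizes.} Call a map \emph{$\kappa$-certified} if it has nonzero Kraus operators $N_k$ such that
\begin{align}
\ch{N}\leq\kappa\,\ch{N}^\flat,\qquad\ch{N}^\flat:=\sum_k\frac{N_k(\cdot)N_k^\dagger}{\rk N_k}.
\end{align}
Then Eq.~\eqref{eq:rank} gives $s(b\ch{N}a)\leq\kappa\,s(b\ch{N}^\flat a)\leq\kappa\,h(b\ch{N}a)$ for all filters. Certification is preserved by invertible filters. It is also preserved by tensor products, with the constants multiplied, because ranks multiply. An entanglement-breaking map has rank-one Kraus operators and is $1$-certified.

A Pauli channel $\ch{P}$ with $p_0\leq1/2$ is entanglement breaking~\cite{horodecki1996}. For $p_0>1/2$, use the rank-one projectors $\Pi_j^\pm:=(\1\pm\sigma_j)/2$ to write
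\begin{align}
\ch{P}=(2p_0-1)\,\id+\sum_{j=1}^32p_j\sum_\pm\Pi_j^\pm(\cdot)\Pi_j^\pm,
\qquad
\ch{P}^\flat=\frac12\id+\sum_{j=1}^3p_j\sigma_j(\cdot)\sigma_j.
\end{align}
Then $2p_0\ch{P}^\flat-\ch{P}=(2p_0-1)\sum_{j\geq1}p_j\sigma_j(\cdot)\sigma_j\geq0$. Hence every qubit map with $J>0$ is certified with its own constant $\kappa$.

If all $\lambda_j$ vanish, then $J$ is separable~\cite{wootters1998} and the map is $1$-certified. In each remaining singular factor, replace $J$ by $J+\eta\1$. For fixed filters, the resulting inequality between $s$ and $h$ passes to the limit $\eta\to0$, since $\kappa$ is continuous where $\lambda_1>0$.
\end{proof}

\section{Communication with a noisy memory}

\subsection{General framework}
\label{sec:framework}

Let $K:=d_M$, and let $V_i,U_j,N_k,L_l$ be Kraus operators of $\ch{E},\ch{D},\ch{N},\ch{L}$. Postselected teleportation takes a partial trace of each Kraus operator. Up to a constant, the loop therefore realizes the CP map $\ch{T}_{M\to\widehat{M}}$ with Kraus operators
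\begin{align}
\tr_C\big[U_jN_kV_i(\1_M\otimes L_l)\big]=b_j\,(N_k\otimes L_l^T)\,a_i. \label{eq:kraus}
\end{align}
Here $a_i\colon M\to AD$ and $b_j\colon BC\to\widehat{M}$ are the reshaped operators defined by
\begin{align}
\bra{x}_A\bra{y}_D\,a_i\ket{z}_M=\bra{x}_AV_i\ket{z}_M\ket{y}_D,\qquad
\bra{z}_{\widehat{M}}\,b_j\ket{x}_B\ket{y}_C=\bra{z}_{\widehat{M}}\bra{y}_C\,U_j\ket{x}_B.
\end{align}
A pure input $\psi_{SM}$ is mapped to $\ch{T}[\psi]/\tr\ch{T}[\psi]$. We count its fidelity as zero if the denominator vanishes. Define the \emph{total}, \emph{good}, and \emph{error weights} by
\begin{align}
w:=\frac{h(\ch{T})}{K},\qquad g:=\frac{s(\ch{T})}{K^2},\qquad e:=w-g.
\end{align}
The fidelity on the input $\Phi$ is $g/w$.

If the local channels are split into CP branches, then $w$, $g$, and $e$ are sums of nonnegative contributions from pairs of branches. The contribution to $w$ is the weight of the loop obtained by making $M$ maximally mixed and discarding $\widehat{M}$. Suppose that one branch tests an effect and prepares a fixed state. Then this weight is the ordinary probability of starting in that state, traveling once around the loop through the chosen branches, and passing the test.

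Channel uses that a strategy does not need are closed with replacement channels and contribute a factor of $1$.

\subsection{Two coding lemmas}

The first lemma adapts the expurgation argument of Ref.~\cite{barnum2000} to renormalized maps.

\begin{lemma}[Expurgation]
\label{lem:expurgate}
If a strategy of dimension $K$ has $e<\eta g$ with $\eta\leq1/8$, then a strategy of dimension $\lceil K/2\rceil$ has worst-case infidelity at most $8\eta$.
\end{lemma}

\begin{proof}
Write the Kraus operators of $\ch{T}$ as $c_k\1+T_k^\circ$. Then $\sum_k|c_k|^2=g$, and $\sum_kT_k^{\circ\dagger}T_k^\circ$ has trace $Ke$. The latter operator is thus at most $2e$ on a subspace of dimension $\lceil K/2\rceil$. For a pure $\psi_{SM}$ supported there,
\begin{align}
\tr\big[(\1-\psi)\ch{T}[\psi]\big]\leq2e,\qquad\tr\ch{T}[\psi]\geq\big(\sqrt{g}-\sqrt{2e}\big)^2\geq g/4.
\end{align}
Restrict the messages to this subspace. Let the receiver project onto it, substituting a fixed state upon failure. This preserves the trace and does not decrease the overlap with $\psi$.
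\end{proof}

In particular, a sequence of random strategies achieves its rate if $\Ex e/\Ex g\to0$. Indeed, $\Ex e<\eta\,\Ex g$ implies $e<\eta g$ for some realization.

\begin{lemma}[Scrambling]
\label{lem:scramble}
Let $\ch{F}$ and $\ch{G}$ be CP maps on systems $F$ and $G$, with Kraus operators $F_k$ and $G_l$. Let $K\geq2$, and embed both $F$ and $MG$ in $\mathbb{C}^d$, where $d:=\max\{d_F,Kd_G\}$. Let $U\colon F\to MG$ be the corresponding block of a Haar-random unitary $W$ on $\mathbb{C}^d$. The map with Kraus operators $T_{kl}:=\tr_G[UF_kU^\dagger(\1\otimes G_l)]$ satisfies
\begin{align}
\Ex g\geq\frac{s(\ch{F})s(\ch{G})}{d^2},\qquad
\Ex w\leq\frac{s(\ch{F})s(\ch{G})+2Kh(\ch{F})h(\ch{G})}{d^2},\qquad
\Ex e\leq\frac{2Kh(\ch{F})h(\ch{G})}{d^2}.
\end{align}
\end{lemma}

\begin{proof}
Conjugation by unitaries is irreducible on traceless matrices. Schur orthogonality therefore gives, for $d\times d$ matrices $X$ and $Z$,
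\begin{align}
\Ex\big|\tr[ZWXW^\dagger]\big|^2=\frac{|\tr Z|^2|\tr X|^2}{d^2}+\frac{\|Z^\circ\|_2^2\|X^\circ\|_2^2}{d^2-1}.
\end{align}
For an operator $O$ on $M$, we have $\tr[OT_{kl}]=\tr[(O\otimes G_l)WF_kW^\dagger]$, with all matrices padded by zeros. Taking $O=\1$ proves the first bound. For the second, sum over an orthonormal basis of operators $O$ containing $\1/\sqrt{K}$, and use $d^2-1\geq d^2/2$. The third bound is the difference of the first two.
\end{proof}

\section{The tradeoff with a perfect paradox}

The pair $(\ch{N},\ch{L})$ \emph{admits a perfect paradox} if there are integers $n_0,m_0$ and channels $\ch{D}_0\colon B^{n_0}\to C^{m_0}$ and $\ch{E}_0\colon D^{m_0}\to A^{n_0}$ such that
\begin{align}
s\big(\ch{E}_0\circ\ch{L}^{\otimes m_0}\circ\ch{D}_0\circ\ch{N}^{\otimes n_0}\big)=0. \label{eq:paradox}
\end{align}

\begin{theorem}[Tradeoff with a perfect paradox]
\label{thm:paradox}
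If a pair of channels admits a perfect paradox, then $Q(R)=\If^\infty(\ch{N},\ch{L};R)$ for every $R>0$. For qubit channels this equals $\log\kappa(\ch{N})+R\log\kappa(\ch{L})$. A perfect paradox exists in each of the following cases:
\begin{enumerate}
\item[(a)] $\ch{L}$ is the noiseless qubit channel and $\Qr(\ch{N})=\infty$;
\item[(b)] for each of the two channels, the supports of its output states have trivial intersection.
\end{enumerate}
\end{theorem}

\subsection{Converse bound}

The converse needs no assumption on the channels.

\begin{proposition}[General converse]
\label{prop:converse}
For all channels $\ch{N},\ch{L}$ and all $\varepsilon\in(0,1)$,
\begin{align}
Q^\varepsilon(\ch{N},\ch{L})\leq\If(\ch{N}\otimes\ch{L}^T)-\log(1-\varepsilon).
\end{align}
Consequently $Q(R)\leq\If^\infty(\ch{N},\ch{L};R)$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:kraus}, $\ch{T}=\sum_{i,j}b_j(\ch{N}\otimes\ch{L}^T)a_i$. Applying Eq.~\eqref{eq:ratio} to each term gives $s(\ch{T})\leq2^{\If(\ch{N}\otimes\ch{L}^T)}h(\ch{T})$. The fidelity on $\Phi$ is $s(\ch{T})/(Kh(\ch{T}))$, and it must be at least $1-\varepsilon$.
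\end{proof}

\subsection{Achievability}

\begin{proposition}
\label{prop:achieve}
If $(\ch{N},\ch{L})$ admits a perfect paradox, then $Q(R)\geq\If^\infty(\ch{N},\ch{L};R)$ for every $R>0$.
\end{proposition}

\begin{proof}
We first show that any pair of filters on a block of channel uses can be realized up to a positive scalar. Undo the reshaping in Eq.~\eqref{eq:kraus} and rescale, so that each filter becomes the success branch of a local instrument. Add two copies of the loop in Eq.~\eqref{eq:paradox}. In the first copy, the sender substitutes a replacement channel for $\ch{E}_0$ exactly when his instrument succeeds. In the second, the receiver does the same for $\ch{D}_0$. Each copy contributes a factor of $1$ upon success and $0$ upon failure. Only the desired branch survives.

Now fix $n_1$ and filters for $\ch{N}^{\otimes n_1}\otimes(\ch{L}^T)^{\otimes\lfloor Rn_1\rfloor}$. Let $\ch{F}$ be the filtered map, and put $\mu:=s(\ch{F})/h(\ch{F})$. We may assume $\mu>1$. Since $R>0$, the resources at block length $n$ suffice for the two paradox loops and for $k=n/n_1-O(1)$ copies of $\ch{F}$. Apply Lemma~\ref{lem:scramble} to $\ch{F}^{\otimes k}$ with $G$ trivial, absorbing $U$ and $U^\dagger$ into the filters. It gives $\Ex e/\Ex g\leq2K\mu^{-k}$, so every rate below $(\log\mu)/n_1$ is achievable. Take the supremum over the filters and over $n_1$.
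\end{proof}

To construct paradoxes we use the following theorem of Duan, Severini, and Winter~\cite[Theorem~6]{duan2016}. If the supports of finitely many states $\rho_x$ have trivial intersection, then for some $k$ there is a POVM $(\Lambda_{\mathbf{x}})$, indexed by strings of length $k$, with $\tr[\Lambda_{\mathbf{x}}(\rho_{x_1}\otimes\dots\otimes\rho_{x_k})]=0$ for every $\mathbf{x}$.

\begin{proof}[Proof of Theorem~\ref{thm:paradox}]
The formulas follow from Propositions~\ref{prop:converse} and \ref{prop:achieve} and Lemma~\ref{lem:additive}. It remains to treat (a) and (b).

\emph{Case (a).} Let $\rho_{A'B}$ be the Choi state of $\ch{N}$. Its support contains no subspace $A'\otimes\ket{v}$ with $v\neq0$. Otherwise $\ch{N}$ would dominate a positive multiple of a replacement channel, and taking tensor powers would make $I_{\mathrm{doe}}^\infty(\ch{N})$ finite.

Let $\rho_x$ be the conjugates of $\rho$ by the Weyl operators $W_x$ on $A'$. The intersection of their supports is invariant under all operators on $A'$, so it has the form $A'\otimes B_0$ and is trivial. Take $k$ and $(\Lambda_{\mathbf{x}})$ from the quoted theorem. The receiver forwards $B^k$. The sender prepares $\Phi_{A'A}^{\otimes k}$, measures $A'^kB^k$ with this POVM, and applies $W_{\mathbf{x}}^T$ to $A^k$ upon outcome $\mathbf{x}$. This loop has weight $\sum_{\mathbf{x}}\tr[\Lambda_{\mathbf{x}}\rho_{\mathbf{x}}]=0$.

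\emph{Case (b).} Finitely many outputs of each channel already have supports with trivial intersection. By the quoted theorem, a block of uses of $\ch{N}$ simulates a classical channel on an alphabet $\mathscr{X}$ whose output never equals its input. The same holds for $\ch{L}$, with an alphabet of some size $v$. We adapt the hat-guessing strategy for complete bipartite graphs~\cite{butler2008}.

Use $v-1$ blocks of $\ch{N}$, so that the receiver sees a string $y\in\mathscr{X}^{v-1}$. For each $v$-element subset of $\mathscr{X}^{v-1}$, use one block of $\ch{L}$ and identify its alphabet with that subset. The receiver inputs $y$ if it lies in the subset, and an arbitrary element otherwise. The sender strikes out every string that he receives. The string $y$ is never struck out. At most $v-1$ strings survive, because every $v$-element subset loses a member.

The sender inputs the $l$th letter of the $l$th survivor into the $l$th block of $\ch{N}$, and fills any remaining blocks arbitrarily. His input agrees with $y$ in some position, so it produces $y$ with probability zero. The loop has weight zero.
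\end{proof}

\begin{remark}
\label{rem:support}
The construction in case (a) uses only that the Choi support contains no subspace $A'\otimes\ket{v}$. This condition is therefore also sufficient when the memory is noiseless.
\end{remark}

\section{The tradeoff for unital qubit channels}

\begin{theorem}[Linear tradeoff]
\label{thm:linear}
Let $\ch{N}$ and $\ch{L}$ be Pauli channels with $p_0,p_0'\geq1/2$, and let $R>0$ satisfy Eq.~\eqref{eq:window}. Then $Q(R)=\log(2p_0)+R\log(2p_0')$. Moreover, if $p_0\geq1/2$ and $-\log p_0<\Delta$, the capacity of $\ch{N}$ with one noiseless classical trit of memory for the entire block is $\log(2p_0)$.
\end{theorem}

Both converses follow from Proposition~\ref{prop:converse} and Lemma~\ref{lem:additive}. For achievability, we may take $n$ and $m=Rn-O(1)$ to be even. Let $\Pi_0,\Pi_*,\Pi_1$ project onto the $n$-bit strings of Hamming weight below, equal to, and above $n/2$. Define $\Pi_0',\Pi_*',\Pi_1'$ likewise on $m$ bits. For $x\in\{0,1\}$, \emph{flag $x$} is the state with every qubit in $\ket{x}$.

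\begin{strategy}[Scrambling with flags]
\label{str:flags}
Let $U\colon B^n\to\widehat{M}C^m$ be as in Lemma~\ref{lem:scramble}.
\begin{itemize}
\item \textbf{Encoding.} The sender measures $(\Pi_0',\Pi_*',\Pi_1')$ on $D^m$. Upon outcome $x\in\{0,1\}$, he sends flag $1-x$. Upon outcome $*$, he applies an instrument with success operator $U^\dagger$. If it succeeds, he \emph{accepts} and sends its output. Otherwise he sends flag $0$.
\item \textbf{Decoding.} The receiver measures $(\Pi_0,\Pi_*,\Pi_1)$ on $B^n$. Upon outcome $x\in\{0,1\}$, she stores flag $x$. Upon outcome $*$, she applies an instrument with success operator $U$. If it succeeds, she \emph{accepts} and stores $C^m$. Otherwise she stores flag $0$. Whenever she stores a flag, she prepares $\widehat{M}$ in a fixed state.
\end{itemize}
\end{strategy}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $K=\lfloor2^{nr}\rfloor$ with $0<r<\log(2p_0)+R\log(2p_0')$; if there is no such $r$, nothing needs proving. The branch in which both parties accept has the form of Lemma~\ref{lem:scramble}, with $\ch{F}=\Pi_*\ch{N}^{\otimes n}[\cdot]\Pi_*$ and $\ch{G}=\Pi_*'\ch{L}^{\otimes m}[\cdot]\Pi_*'$. Since $\tr\Pi_*\geq2^n/(n+1)$,
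\begin{align}
s(\ch{F})\geq\frac{(4p_0)^n}{(n+1)^2},\qquad h(\ch{F})\leq2^n,
\end{align}
and similarly for $\ch{G}$. The weights of this branch therefore obey
\begin{align}
\frac{\Ex e}{\Ex g}\leq\frac{2^{o(n)}K}{(2p_0)^n(2p_0')^m}\to0,\qquad
\Ex g\geq\frac{2^{-o(n)}(4p_0)^n(4p_0')^m}{\max\{4^n,K^24^m\}}\geq2^{-n|\log p_0+R\log(4p_0')|-o(n)}. \label{eq:accepted}
\end{align}
The last step uses $K\leq(2p_0)^n(2p_0')^m$.

We now bound the total weight of the other branches, uniformly in $U$. The curve flips each bit of a flag independently with probability $\delta$. By the Chernoff bound, flag $x$ gives an outcome other than $x$ with probability at most $\epsilon:=2^{-n\Delta}$. For the memory the corresponding bound is $\epsilon':=2^{-m\Delta'}$.

Consider the branches in which the sender sends flag $x$. By Sec.~\ref{sec:framework}, their weight is the probability that flag $x$, sent once around the loop, makes him send flag $x$ again. If both parties read $x$, he sends $1-x$. This weight is thus at most $\epsilon+\epsilon'$.

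In each remaining branch, the sender accepts and the receiver stores a flag $x$. Cutting the loop at her flag bounds the weight by the probability that he obtains $*$, which is at most $\epsilon'$.

All branches with a flag together weigh at most $2\epsilon+4\epsilon'$. By Eqs.~\eqref{eq:window} and \eqref{eq:accepted}, this is $o(\Ex g)$. Lemma~\ref{lem:expurgate} shows that $r$ is achievable.

For the last statement, let the trit carry the value $0$, $1$, or $*$, where the receiver writes $*$ when she accepts. The same calculation applies with $G$ trivial, $R=0$, and $\epsilon'=0$.
\end{proof}

\section{The memory cost of approaching full capacity}

In this section $\ch{L}$ is the noiseless qubit channel and $\ch{N}$ is a Pauli channel with $p_3>0$. For any channel $\ch{K}$ on $n$ qubits, Parseval's identity shows that $4^{-n}s(\ch{K}\circ\ch{N}^{\otimes n})$ is an average of the numbers $p(E)$. Pauli unitaries attain the extreme values. Equation~\eqref{eq:jlw} and the singlet-fraction formulas in Ref.~\cite[Lemma~1]{ji2025} thus give $\Qr=\frac12\log(p_0/p_3)$. Define
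\begin{align}
\Rm(r):=\inf\{R>0:Q(R)\geq r\},\qquad
H_r:=\max\Big\{H(q):\sum_jq_j\log\frac{p_0}{p_j}\geq2r\Big\}.
\end{align}
Let $\Sigma:=\{\sigma_j:p_j=p_3\}$, $\nu:=|\Sigma|$, and $\tau:=p_0+\dots+p_{\nu-1}$.

\begin{theorem}[Memory cost]
\label{thm:cost}
Let $p_0\geq0.98$ and $p_3>0$. For $\log(2p_0)\leq r\leq\Qr$,
\begin{align}
r+1-H_r\leq\Rm(r)\leq r+1-H_r-\log p_0. \label{eq:cost}
\end{align}
The upper bound is an equality when $r\leq\frac18\sum_j\log(p_0/p_j)$. Furthermore,
\begin{align}
\Rm(\Qr)=\Qr+\log\frac{2\tau}{\nu p_0}. \label{eq:cost-end}
\end{align}
\end{theorem}

\subsection{Converse bound}

Consider a strategy for $n$ uses of the curve and $m$ qubits of memory, with fidelity at least $1/2$. Let $a_i$ and $b_j$ be as in Eq.~\eqref{eq:kraus}. Pauli strings act on the first factor of $\mathbb{C}^{2^n}\otimes\mathbb{C}^{2^m}$. Put
\begin{align}
\alpha:=\frac1K\sum_ia_ia_i^\dagger,\qquad\beta:=\sum_jb_j^\dagger b_j,\qquad\Lambda_E:=2^{-n}E\alpha E,\qquad\omega:=\sum_E2^np(E)\Lambda_E.
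\end{align}
The encoding is trace preserving, so $\tr_{A^n}\alpha=\1$. Hence $(\Lambda_E)_E$ is a POVM, and $\tr\Lambda_E=2^{m-n}$. Writing $s=s(\ch{T})$ and $h=h(\ch{T})$, we have
\begin{align}
h=K\tr[\beta\omega],\qquad s=\sum_Ep(E)s_E\geq\frac{Kh}{2},\qquad s_E:=\sum_{i,j}\big|\tr[b_jEa_i]\big|^2.
\end{align}
Any operator $b'$ of the same shape as $b_j$ is the reshaping of some $U'$ with $\|U'\|_2=\|b'\|_2$, and $\tr[b'Ea_i]=\tr[V_iU'E]$. Parseval's identity and $\sum_iV_i^\dagger V_i=\1$ give
\begin{align}
\sum_{E,i}\big|\tr[b'Ea_i]\big|^2=2^n\|b'\|_2^2. \label{eq:parseval}
\end{align}

\begin{proposition}[Counting bound]
\label{prop:count}
Every such strategy satisfies
\begin{align}
K\leq16\cdot2^{m-n}\,\big|\{E:p(E)\leq16p_0^n/K^2\}\big|. \label{eq:count}
\end{align}
Consequently $\Rm(r)\geq r+1-H_r$.
\end{proposition}

\begin{proof}
Let $t:=8(2p_0)^n/K^2$, and let $P$ be the spectral projector of $\omega$ for $[0,t]$. Let $s_P$ and $h_P$ denote $s$ and $h$ with each $b_j$ replaced by $b_jP$, and define $s_{P^\perp}$ likewise. By Eq.~\eqref{eq:parseval} and $tP^\perp\leq\omega$,
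\begin{align}
s_{P^\perp}\leq(2p_0)^n\tr[\beta P^\perp]\leq\frac{(2p_0)^nh}{Kt}=\frac{Kh}{8}\leq\frac{s}{4}.
\end{align}
The triangle inequality $\sqrt{s}\leq\sqrt{s_P}+\sqrt{s_{P^\perp}}$ then gives $s_P\geq Kh/8$. On the other hand, Eq.~\eqref{eq:rank} gives $s_P\leq\rk(P)h_P$, and $h_P\leq h$ because $P\omega P\leq\omega$. Thus $K\leq8\rk P$.

Measure $(\Lambda_E)_E$ on the state $P/\rk P$. The mean of $2^np(E)$ is at most $t$, so $2^np(E)\leq2t$ with probability at least $1/2$. Each outcome has probability at most $2^{m-n}/\rk P$. The set in Eq.~\eqref{eq:count} therefore has at least $2^{n-m}\rk(P)/2$ elements, which proves the inequality.

If $Q(R)\geq r$, there are strategies with $\log K\geq nr-o(n)$. Counting by types bounds the set in Eq.~\eqref{eq:count} by $2^{nH_r+o(n)}$. Hence $r\leq R-1+H_r$.
\end{proof}

\begin{proposition}[Converse at full capacity]
\label{prop:end}
If $p_0>p_1$ and $Q(R)\geq\Qr$, then $R\geq\Qr+\log[2\tau/(\nu p_0)]$.
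\end{proposition}

\begin{proof}
For $\nu=1$ this is Proposition~\ref{prop:count}, since then $H_{\Qr}=0$. Let $\nu\in\{2,3\}$, and take strategies with $K^2\geq2^{-o(n)}(p_0/p_3)^n$.

\emph{Step 1: reduction to the error-free term.} Since $\omega\geq(2p_3)^n\1$, Eq.~\eqref{eq:parseval} gives $\sum_Es_E\leq h/(Kp_3^n)$. The strings with $|E|>k$ therefore contribute at most $(p_1/p_0)^k2^{o(n)}Kh$ to $s$. This is at most $Kh/4$ for a suitable $k=o(n)$. There are $2^{o(n)}$ other strings, so one of them, $E_0$, satisfies $p_0^ns_{E_0}\geq2^{-o(n)}Kh$.

Let the sender apply $E_0$ to his output. This turns $s_{E_0}$ into $s_{\1}$ and multiplies $h$ by at most $(p_0/p_3)^k$. From now on all symbols refer to the modified strategy. In place of its fidelity we use only
\begin{align}
p_0^ns_{\1}\geq2^{-o(n)}Kh. \label{eq:errorfree}
\end{align}

\emph{Step 2: decomposition of the noise.} Since $p_2=p_3$, the channel $\ch{N}$ applies a uniformly random element of a randomly chosen group. That group is $\{\1\}$, $\{\1,Z\}$, or $\{\1,Z,X,Y\}$, with probabilities $p_0-p_1$, $2(p_1-p_3)$, and $4p_3$. Let $G=G_1\times\dots\times G_n$ consist of $n$ independent choices. Then
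\begin{align}
h=\Ex_Gh_G,\qquad h_G:=\frac1{|G|}\sum_{u\in G}\sum_{i,j}\|b_jua_i\|_2^2,\qquad\Ex\frac1{|G_1\Sigma|}=\frac{\tau}{\nu}. \label{eq:groups}
\end{align}
For $\nu=2$, the last average is $(p_0-p_1)/2+(p_1-p_3)+p_3$. For $\nu=3$, it is $(p_0-p_3)/3+p_3$.

\emph{Step 3: a projector that nearly supports $\beta$.} Fix a small $\xi>0$. Let $\mathscr{B}$ be the set of strings with at most $\xi n$ letters outside $\Sigma$, and let $v_n$ be the number of strings with $|E|\leq\xi n$. There is a constant $\gamma>1$ such that $p(E)\geq p_3^n\gamma^{\xi n}$ outside $\mathscr{B}$.

For a given $G$, put $\Lambda:=\sum_{E\in G\mathscr{B}}\Lambda_E$, and let $P$ be its spectral projector for $[1/2,1]$. Both commute with $G$. The inequalities $P\leq2\Lambda$ and $P^\perp\leq2(\1-\Lambda)$ give
\begin{align}
\rk P\leq2^{m-n+1}v_n\prod_{l=1}^n|G_l\Sigma|,\qquad
2^n\tr[\beta P^\perp]\leq\frac{2h}{Kp_3^n\gamma^{\xi n}}\leq\frac{s_{\1}}{4}. \label{eq:projector}
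\end{align}
The last step holds for large $n$, uniformly in $G$, by Eq.~\eqref{eq:errorfree} and the lower bound on $K$.

\emph{Step 4: a rank bound for each group.} Define the block column and block row
\begin{align}
\tilde{b}_j:=|G|^{-1/2}\sum_{u\in G}\ket{u}\otimes b_ju,\qquad\tilde{a}_i:=|G|^{-1/2}\sum_{u\in G}\bra{u}\otimes ua_i.
\end{align}
Then $\tr[\tilde{b}_j\tilde{a}_i]=\tr[b_ja_i]$ and $\sum_{i,j}\|\tilde{b}_j\tilde{a}_i\|_2^2=h_G$. Let $P_j$ project onto the range of $\tilde{b}_jP$. By Eq.~\eqref{eq:rank},
\begin{align}
\sum_{i,j}\big|\tr[P_j\tilde{b}_j\tilde{a}_i]\big|^2\leq\rk(P)\,h_G.
\end{align}
Write $P_j^\perp\tilde{b}_j=|G|^{-1/2}\sum_u\ket{u}\otimes b_{j,u}u$. Since $P_j^\perp\tilde{b}_j=P_j^\perp\tilde{b}_jP^\perp$ and $P$ commutes with $G$, the average of $\|b_{j,u}\|_2^2$ over $u$ is at most $\|b_jP^\perp\|_2^2$. Also, $\tr[P_j^\perp\tilde{b}_j\tilde{a}_i]$ is the average of $\tr[b_{j,u}a_i]$. Convexity and Eqs.~\eqref{eq:parseval} and \eqref{eq:projector} give
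\begin{align}
\sum_{i,j}\big|\tr[P_j^\perp\tilde{b}_j\tilde{a}_i]\big|^2\leq2^n\tr[\beta P^\perp]\leq\frac{s_{\1}}{4}.
\end{align}
By the triangle inequality, $h_G\geq s_{\1}/(4\rk P)$.

Average this over $G$, using Eqs.~\eqref{eq:groups} and \eqref{eq:projector}, to obtain $h\geq s_{\1}2^{n-m}(\tau/\nu)^n/(8v_n)$. Together with Eq.~\eqref{eq:errorfree}, this gives
\begin{align}
K\leq2^{o(n)}v_n2^{m-n}(\nu p_0/\tau)^n.
\end{align}
Let $n\to\infty$ and then $\xi\to0$.
\end{proof}

\subsection{Achievability}

\begin{strategy}[Forwarding with unlikely errors]
\label{str:unlikely}
Let $\mathscr{S}$ be a set of Pauli strings, labeling a basis of a system $F$. Split the $m\geq n$ memory qubits into $C_1$, with $n$ qubits, and $C_2$, of dimension $c:=2^{m-n}$. Assume $Kc\geq|\mathscr{S}|$. Let
\begin{align}
U_1:=|\mathscr{S}|^{-1/2}\sum_{E\in\mathscr{S}}\ket{E}_F\otimes E\colon B^n\to FC_1,
\end{align}
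let $U_2\colon F\to\widehat{M}C_2$ be a Haar-random isometry, and put $U:=U_2U_1$.
\begin{itemize}
\item \textbf{Encoding.} The sender measures $(UU^\dagger,\1-UU^\dagger)$ on $MC_1C_2$. Upon the first outcome, he accepts, applies $U^\dagger$, and sends the result. Upon the second, he sends $C_1$ and discards the rest.
\item \textbf{Decoding.} The receiver applies $U$ and stores $C_1C_2$.
\end{itemize}
\end{strategy}

\begin{proposition}
\label{prop:unlikely}
Let $\bar{p}$ be the average of $p(E)$ over $\mathscr{S}$, and let $\theta:=\max_E\sum_{E'\in\mathscr{S}}p(EE')$. For $K\geq2$, Strategy~\ref{str:unlikely} satisfies
\begin{align}
\frac{\Ex e}{\Ex g}\leq\frac{4K^2\bar{p}}{p_0^n}+\frac{6K\theta}{c|\mathscr{S}|p_0^n}. \label{eq:unlikely}
\end{align}
\end{proposition}

\begin{proof}
The accepting branch has the form of Lemma~\ref{lem:scramble}, with $\ch{G}=\id_{C_2}$ and $d=Kc$. The Kraus operators of $\ch{F}$ are
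\begin{align}
\sqrt{p(E)}\,\tr_{C_1}[U_1EU_1^\dagger]=\frac{\sqrt{p(E)}}{|\mathscr{S}|}\sum_{E_1,E_2\in\mathscr{S}}\tr[E_1EE_2]\,\ket{E_1}\bra{E_2}.
\end{align}
Hence $s(\ch{F})=(4p_0)^n$ and $h(\ch{F})\leq h_0:=4^n\theta/|\mathscr{S}|$. This branch has $\Ex g\geq(4p_0)^n/K^2$ and $\Ex e\leq2h_0/(Kc)$.

With $P:=UU^\dagger$, we have $P^\perp(\cdot)P^\perp\leq2\,\id+2P(\cdot)P$. The rejecting branch therefore weighs at most $2w_1+2w_2$. Here $w_1$ is the weight when the sender simply sends $C_1$, and $w_2$ is the weight when he first applies $P$.

Let $\ch{S}$ be the channel that applies a uniformly random element of $\mathscr{S}$. It equals $\tr_{\widehat{M}C_2}[U(\cdot)U^\dagger]$, so $w_1=s(\ch{S}\circ\ch{N}^{\otimes n})=4^n\bar{p}$. Applying $P$ and sending $C_1$ is the same as applying $U^\dagger$ and then $\ch{S}$. Thus $w_2$ is the total weight of the accepting branch with $\ch{N}^{\otimes n}$ replaced by $\ch{N}^{\otimes n}\circ\ch{S}$.

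The error distribution of this channel is an average of translates of $p$ and assigns probability $\bar{p}$ to the identity. The corresponding map $\ch{F}$ has $s=4^n\bar{p}$ and $h\leq h_0$. Lemma~\ref{lem:scramble} gives $\Ex w_2\leq4^n\bar{p}/K^2+2h_0/(Kc)$. In total, $\Ex e\leq4\cdot4^n\bar{p}+6h_0/(Kc)$, which proves Eq.~\eqref{eq:unlikely}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The lower bounds in Eqs.~\eqref{eq:cost} and \eqref{eq:cost-end} are Propositions~\ref{prop:count} and \ref{prop:end}.

Suppose first that $2r\leq4+\log p_0$. Since $p_0\geq0.98$, we have $\delta\leq1/75$ and hence $\Delta>2$. Also $p_0'=1$ and $\Delta'=\infty$. For $R$ slightly above $r-\log(2p_0)$, we have $|\log p_0+2R|<\Delta$. Theorem~\ref{thm:linear} gives $\Rm(r)\leq r-\log(2p_0)$. This implies the upper bound in Eq.~\eqref{eq:cost}, because $H_r\leq2$.

Suppose next that $2r>4+\log p_0$, and let $R>r+1-H_r-\log p_0$. Then $R>1$ and $r+R-1>H_r$. Let $\mathscr{S}$ be a type class whose type converges to a maximizer in the definition of $H_r$. Then $|\mathscr{S}|=2^{nH_r+o(n)}$, $\bar{p}\leq p_0^n2^{-2nr+o(n)}$, and $\theta\leq1$. Take $K=\lfloor2^{nr'}\rfloor$ with $r'$ slightly below $r$. For large $n$ we have $Kc\geq|\mathscr{S}|$, and both terms in Eq.~\eqref{eq:unlikely} tend to zero. Hence $Q(R)\geq r$.

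If $r\leq\frac18\sum_j\log(p_0/p_j)$, the uniform distribution is feasible and $H_r=2$. The upper bound then reads $r-\log(2p_0)$. It is tight by Proposition~\ref{prop:converse} and Lemma~\ref{lem:additive}.

Finally, let $R$ exceed the right-hand side of Eq.~\eqref{eq:cost-end}, and take $\mathscr{S}=\Sigma^n$. Then $\bar{p}=p_3^n$ and $\theta\leq\tau^n$. Since $\Qr>3$, the conditions $m\geq n$ and $Kc\geq|\mathscr{S}|$ hold for large $n$ at rates slightly below $\Qr$. Both terms in Eq.~\eqref{eq:unlikely} again tend to zero, so $Q(R)\geq\Qr$.
\end{proof}

\section{Examples}

\subsection{Depolarizing channels}

Let $p_1=p_2=p_3$. If the curve and the memory both have $p_0=0.99$, then $\Delta=\Delta'\approx2.619$. Theorem~\ref{thm:linear} gives $Q(R)=(1+R)\log1.98$ for $0.004\leq R\leq1.32$.

With a noiseless memory and $0.98\leq p_0<1$, Theorem~\ref{thm:cost} shows that $\Rm(r)=r-\log(2p_0)$ from $r=\log(2p_0)$ up to $r=\frac34\Qr$. It also gives
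\begin{align}
\Rm(\Qr)=\frac12\log\frac{3p_0}{1-p_0}+\log\frac{2(2+p_0)}{9p_0}.
\end{align}
For $p_0=0.99$, the full capacity of $4.107$ qubits requires $3.532$ qubits of memory per use. The strategy of Ref.~\cite{ji2025} uses $5.107$.

For $p_0=3/4$, we have $\delta=1/6$ and $2^{-\Delta}=\sqrt5/3<3/4$. By Theorem~\ref{thm:linear}, one trit of memory gives capacity $\log(3/2)$. Without memory the capacity is zero~\cite{bruss1998}.

\subsection{Dephasing channels}

If $p_2=p_3=0$ and $p_2'=p_3'=0$, each channel has two orthogonal outputs. Theorem~\ref{thm:paradox}(b) gives $Q(R)=\log(2p_0)+R\log(2p_0')$ for every $R>0$.

\subsection{Amplitude-damping channels}

For a damping parameter $0<\gamma<1$, the Choi support is spanned by $\ket{00}+\sqrt{1-\gamma}\,\ket{11}$ and $\ket{10}$. It is two dimensional and contains an entangled vector, so Remark~\ref{rem:support} applies. Only $\lambda_1$ is nonzero, so $\kappa=2$. With a noiseless qubit memory, $Q(R)=1+R$ for every $R>0$. This is the tradeoff of a noiseless curve, for any amount of damping short of $\gamma=1$.

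\end{document}
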